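# UV-finite conditional mutual information and the existence of an ideal renormalization group for pure spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal, or locally reversible, renormalization group (RG) with a fixed on-site dimension forces the conditional mutual information (CMI) to be UV-finite. We prove converses for pure states of a spin chain, assuming no Hamiltonian, symmetry, or Gaussian structure. The RG we construct is an exact MERA circuit that is *tight*: all but $\epsilon$ of the weight on each wire lies in a number of dimensions independent of the scale and the system size. First, a pure chain has such an RG if and only if its CMI is UV-finite in a smoothed sense and each of its blocks can be matched to an open chain with the same property. Second, if the CMI is UV-finite and vanishes in the limit of thick buffers, then the state stacked with its complex conjugate has such an RG, and no open chains are needed. In both cases, a Rényi bound of the form expected at conformal critical points makes the dimension polynomial in $1/\epsilon$. A classical example shows that the converse fails for mixed states.

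## I. Introduction

Real-space renormalization presumes that a few degrees of freedom per cell describe a state at every scale. Which states have such a description? Can one decide this from their correlations, without solving a model?

For matrix product states, entropy provides an answer: bounded Rényi entanglement entropies of order below one guarantee an efficient approximation [1]. For the multiscale entanglement renormalization ansatz (MERA) [2], we know of no comparable criterion for general states. The rigorous constructions at criticality use wavelets and the solvability of free models [3–5]. Other RG circuits have been built from classical partition functions [6].

A candidate criterion was recently suggested by a result of Chen [7]. If a state has an *ideal* RG [8], whose gates are locally reversible on the state, and if the on-site dimension is fixed, then the CMI between separated regions stays bounded in the scaling limit. This UV-finiteness is also the hypothesis behind recent constraints on RG flows [9]. Does it in turn produce an RG?

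There are two difficulties. An RG must bound entanglement after local disentangling, and a bounded mutual information does not do this: the antisymmetric state has bounded mutual information and unbounded entanglement of purification [10]. Moreover, decoupling an interval from its surroundings gives an operation that acts on both of its buffers jointly, whereas an RG must cut the chain at each buffer separately.

We overcome both difficulties for pure states in one dimension, with fixed dimension relaxed to tightness. Our main results are:

(a) A pure chain has a tight ideal RG if and only if it is UV-finite in a smoothed sense and *edgeable*, meaning that each block can be matched to a UV-finite open chain (Sec. IV). The key fact is that bounded mutual information across *two consecutive* buffers does control entanglement.

(b) If $\psi$ is locally Markov, then $\psi\otimes\bar\psi$ has a tight ideal RG if and only if $\psi$ is UV-finite in the smoothed sense (Sec. V). We cut the doubled chain by a local operation that succeeds with constant probability, and repeat it until it succeeds.

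(c) If a Rényi mutual information of order above one grows at most logarithmically for thin buffers and decays as a power for thick ones, the wires in (a) and (b) can be given polynomially decaying spectra, and hence bounded entropy.

(d) There is a translation-invariant classical mixed state with UV-finite CMI that has no tight ideal RG, even after stacking (Sec. VI).

Precise statements are in Sec. II, and the construction common to (a)–(c) is in Sec. III. We do not verify the hypotheses for a particular interacting Hamiltonian. Sec. VII discusses what remains open, and the appendices contain the technical proofs.

## II. Ideal RG and UV-finiteness

We consider a family of pure states $\psi$ on rings of $N=2^n\ge 8$ sites with a fixed on-site dimension, and write $\rho_X$ for their marginals. All Hilbert spaces are finite-dimensional, and all constants are uniform over the family. A *block* is a dyadic interval $[j2^k,(j+1)2^k)$ of length at most $N/8$.

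### A. Tight ideal RG

For a positive operator $\omega$ with eigenvalues $p_1\ge p_2\ge\cdots$, let

$$\operatorname{tail}(\omega,\chi)=\sum_{i>\chi}p_i .$$

If $\omega$ is a marginal of a bipartite vector, this is the squared distance of that vector from the vectors of Schmidt rank at most $\chi$. A collection of states is *tight* if its tails tend to zero uniformly as $\chi\to\infty$. We also call systems, or bipartite vectors, tight when their marginals are.

An *ideal RG* halves the number of equally spaced sites at each step, until a bounded number remains. Each step is a circuit of bounded depth and bounded range in units of the current spacing. Each gate $G$ is a partial isometry that preserves the norm of the state it receives. Extending $G$ and $G^\dagger$ to channels gives a coarse-graining map and its exact local recovery, as required in Refs. [7,8]. Read backwards, the circuit is an exact MERA for $\psi$.

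The RG is *tight* if the states of all its wires, at all scales and sizes, form a tight collection.

Some relaxation of fixed dimension is unavoidable in a converse. A MERA of fixed dimension gives intervals of rank $\mathrm{poly}(N)$. Adding a sufficiently small generic vector to a product state makes these ranks exponential while leaving every CMI negligible.

### B. Three conditions on the state

Let $A$ and $C$ be intervals separated by nonempty intervals $B_1$ and $B_2$, which together cover the ring. Set $B=B_1B_2$ and

$$\eta=\frac{|A|}{\min(|B_1|,|B_2|)} .$$

Purity gives $I(A:C|B)=I(A:C)=D(\rho_{AC}\|\rho_A\otimes\rho_C)$. The CMI is UV-finite if

$$I(A:C|B)\le f(\eta) \tag{1}$$

for a finite nondecreasing function $f$.

Tightness allows rare components of large entropy, so an equivalence requires a smoothed form of Eq. (1). Define

$$\delta_\lambda(\rho\|\sigma)=\operatorname{Tr}(\rho-\lambda\sigma)_+=\min\{\operatorname{Tr}\Delta:\ \Delta\ge0,\ \rho\le\lambda\sigma+\Delta\}.$$

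For a collection of pairs of states, write $\rho\preceq\sigma$ if $\delta_\lambda(\rho\|\sigma)\to0$ uniformly as $\lambda\to\infty$. A bounded relative entropy implies this, as in the substate theorem [11]. Indeed, for $\lambda>e$ and $\alpha>1$,

$$\delta_\lambda\le\frac{D(\rho\|\sigma)}{\log\lambda-1},\qquad \delta_\lambda\le\Big(\frac{e^{D_\alpha(\rho\|\sigma)}}{\lambda}\Big)^{\alpha-1}. \tag{2}$$

Here $D_\alpha$ is the sandwiched Rényi divergence. It is additive, is at least $D$, and obeys data processing [12].

We use three conditions.

- **(UV)** For each $\eta_0$, we have $\rho_{AC}\preceq\rho_A\otimes\rho_C$ over all tripartitions with $\eta\le\eta_0$. This follows from Eq. (1).
- **(LM)** The state is *locally Markov*: $\|\rho_{AC}-\rho_A\otimes\rho_C\|_1\le g(\eta)$, where $g$ is nondecreasing and $g(0^+)=0$. By Pinsker's inequality, this follows from Eq. (1) when $f(0^+)=0$.
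- **(Edge)** For every block $Y$ with $|Y|\ge8$, there is a pure state $\Xi$ on an open chain $E\,Y\,E'$, with arbitrary end systems $E,E'$, such that
$$\rho_Y\preceq\Xi_Y,\qquad \Xi_{AC}\preceq\Xi_A\otimes\Xi_C .$$
The second relation is required whenever $A$ and $C$ consist of everything to the left and right of one of the eight equal parts of $Y$.

For a critical ground state, the natural $\Xi$ is the ground state of an open chain of length $4|Y|$. Then (Edge) holds if $D(\rho_Y\|\Xi_Y)$ is bounded and the open chain has bounded CMI in all-region-extensive geometries, in the terminology of Ref. [7]. We borrow the word "edgeable" from boundary conformal field theory [13].

Appendix B proves Eq. (2) and the following elementary facts.

- (F1) Boundedly many tight systems are jointly tight. In a pure state, the complement of a tight system is tight.
- (F2) The relation $\preceq$ is preserved by channels and tensor products.
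- (F3) If $\rho\preceq\sigma$ and $\sigma$ is tight, then $\rho$ is tight.
- (F4) A tight bipartite pure state $\omega_{ZZ'}$ satisfies $\omega_{ZZ'}\preceq\omega_Z\otimes\omega_{Z'}$.

### C. Main results

**Theorem 1.** A family of pure chains has a tight ideal RG if and only if it satisfies (UV) and (Edge).

Let $\bar\psi$ be the complex conjugate of $\psi$ in a product basis. Stacked chains are combined site by site.

**Theorem 2.** If $\psi$ satisfies (LM), the following are equivalent:

1. $\psi$ satisfies (UV).
2. $\psi\otimes\bar\psi$ has a tight ideal RG.
3. $\psi\otimes\varphi$ has a tight ideal RG for some family of pure chains $\varphi$.

In particular, Eq. (1) with $f(0^+)=0$ suffices for $\psi\otimes\bar\psi$ to have a tight ideal RG.

**Theorem 3.** Suppose that, for some $\alpha>1$ and $a,c>0$, all tripartitions satisfy

$$D_\alpha(\rho_{AC}\|\rho_A\otimes\rho_C)\le c\log(1+\eta^a). \tag{3}$$

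Then $\psi\otimes\bar\psi$ has an ideal RG in which the state $\omega$ of every wire obeys

$$\operatorname{tail}(\omega,\chi)\le K\chi^{-\gamma}, \tag{4}$$

with constants $K,\gamma>0$. In particular, all wires have uniformly bounded von Neumann entropy. If $\psi$ also satisfies (Edge), the same holds for $\psi$ alone.

Equation (3), with $\alpha$ slightly above one, is the behavior suggested by replica calculations in conformal field theory [14].

## III. From local cuts to an ideal RG

### A. Cuts

A *cut* of a block $Q$ is an isometry $V_Q:\mathcal H_Q\to L_Q\otimes R_Q$. For a single site, we take the identity with $R_Q=\mathbb C$. Call $(Q,Q')$ *neighbors* if $Q'$ begins where $Q$ ends and their lengths differ by at most a factor of two.

**Lemma 1.** Any choice of cuts defines an ideal RG whose wires are the systems $R_QL_{Q'}$ of neighbors, in the state given by $(V_Q\otimes V_{Q'})\psi$.

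*Proof.* For a partition of the ring into blocks, consider the state $\bigotimes_QV_Q\,\psi$. Regard $R_QL_{Q'}$ as one site for each pair of consecutive blocks. If $Q,Q'$ are the two halves of a block $P$, the partial isometry

$$G=V_P(V_Q\otimes V_{Q'})^\dagger$$

takes the state of this partition to that of the partition in which they are merged. It maps three consecutive sites to two.

Starting from blocks of length $2^k$, merge every second pair of halves, and then the remaining pairs. These two layers of disjoint gates form one RG step. ∎

Cuts at different scales can therefore be chosen independently, and no error accumulates along the flow. It remains to make $R_QL_{Q'}$ tight.

### B. Detachments

Divide an interval as $Y=Y^-Y^0Y^+$, with $|Y^0|\ge|Y|/2$. A *detachment of rank $r$* is an operator

$$S=\Pi\,(K^-\otimes 1\otimes K^+):\ \mathcal H_Y\to \mathsf L\otimes\mathbb C^r\otimes\mathsf R,$$

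where

$$K^-:\mathcal H_{Y^-}\to\mathsf L M^-,\qquad K^+:\mathcal H_{Y^+}\to M^+\mathsf R,\qquad \Pi:M^-\mathcal H_{Y^0}M^+\to\mathbb C^r$$

are contractions. It acts separately near the two ends of $Y$ and then compresses the piece between them to $r$ dimensions. Its *success probability* is $\|S\psi\|^2$.

The *trivial* detachment has $Y^0=Y$ and $S=1$. It always succeeds, and it has bounded rank when $|Y|$ is bounded.

After two detachments, a bound on mutual information becomes a bound on entanglement.

**Lemma 2.** Let $S,S'$ be detachments of rank at most $r$ on disjoint intervals $Y,Y'$. Let $A$ be the interval running rightward from $Y^0$ to $Y'^0$, and $C$ the other interval between them. Let $O_A,O_C$ be contractions on the parts of $A,C$ outside $Y\cup Y'$. Then, for all $\lambda$ and $\chi$, the vector $v=SS'O_AO_C\psi$ is within squared distance

$$r^2\Big[\delta_\lambda(\rho_{AC}\|\rho_A\otimes\rho_C)+\sqrt{\lambda/\chi}\Big] \tag{5}$$

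of a vector of Schmidt rank at most $r^2\chi$. The bipartition separates the outputs of $A$ from those of $C$, and each register $\mathbb C^r$ may be placed on either side.

*Proof.* Expand $v=\sum_{b,b'}|b\rangle|b'\rangle v_{bb'}$ in bases of the two registers. Each $u=v_{bb'}$ arises by applying one contraction to $A$ and one to $C$, and then contracting $Y^0Y'^0$ and the four $M$ systems with a vector of norm at most one. Replacing the last operation by a partial trace gives

$$|u\rangle\langle u|\le(\mathcal N_A\otimes\mathcal N_C)(\rho_{AC})\le\lambda\,\sigma\otimes\sigma'+\Delta .$$

Here the maps are completely positive and trace nonincreasing, $\sigma$ and $\sigma'$ are subnormalized states, and $\Delta\ge0$ has trace at most $\delta_\lambda$.

Write the Schmidt decomposition as $u=\sum_is_i|ii\rangle$, with $s_i$ decreasing. Put $w=\sum_{i>\chi}s_i|ii\rangle$ and $t=\|w\|^2=\langle w|u\rangle$. The squared overlap of $w$ with any product unit vector is at most $s_{\chi+1}^2\le1/\chi$. Evaluating the operator inequality on $w$ gives

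$$t^2\le\lambda/\chi+t\,\delta_\lambda ,$$

so $t\le\delta_\lambda+\sqrt{\lambda/\chi}$. Truncating each of the at most $r^2$ orthogonal components proves the claim. ∎

### C. Repeating until success

A detachment may have a small success probability. We amplify it by coherently trying many detachments and using the first that succeeds.

**Lemma 3.** Let $\psi$ satisfy (UV) and (LM). Suppose there are $\ell_0,r,p>0$ such that every block of length at least $\ell_0$ has a detachment of rank at most $r$ and success probability at least $p$. Then $\psi$ has a tight ideal RG. If Eq. (3) holds, its wires obey Eq. (4).

*Proof.* Take $\ell_0\ge8$. On shorter blocks use the trivial detachment, enlarging $r$ if necessary.

*Step 1: Constructing the cut.—* For a block $Q$ with $|Q|\ge8$, let $T_1$ be its left half, $T_2$ the left half of what remains, and so on. Let $Y_j$ be the block of length $4^{-j}|Q|/2$ that starts at the midpoint of $T_j$. Stop at the first index $m$ with $|Y_m|<\ell_0$. If $|Q|<8$, take $m=1$ and $Y_1=Q$.

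Let $S_j$ be the detachment of $Y_j$, and set $F_j=(1-S_j^\dagger S_j)^{1/2}$. The $F_j$ have disjoint supports and $F_m=0$. Hence

$$V_Q=\bigoplus_{j=1}^mS_jF_{j-1}\cdots F_1$$

is an isometry. Its $j$th branch maps into $L_Q^j\otimes R_Q^j$. Here $L_Q^j$ consists of the sites of $Q$ to the left of $Y_j$ together with $\mathsf L\otimes\mathbb C^r$, and $R_Q^j$ is the remaining output. Taking $L_Q=\bigoplus_jL_Q^j$ and $R_Q=\bigoplus_jR_Q^j$ makes $V_Q$ a cut.

*Step 2: Late branches have small weight.—* The weight of the branches beyond $j$ is $q_j=\langle\psi|F_1^2\cdots F_j^2|\psi\rangle$, with $q_j=0$ for $j\ge m$. The earlier operators act outside $T_j$, and the tripartition with $A=Y_j$ and $C=T_j^c$ has $\eta\le2^{1-j}$. Thus (LM) gives

$$q_j\le(1-p)q_{j-1}+g(2^{1-j}). \tag{6}$$

It follows that $q_j\le\bar q_j$ for a sequence $\bar q_j\to0$ independent of $Q$ and $N$.

*Step 3: Bounding the wire.—* Let $(Q,Q')$ be neighbors and fix $J$. The branches $(j,j')$ of $(V_Q\otimes V_{Q'})\psi$ lie in orthogonal subspaces. Those with $\max(j,j')>J$ have total weight at most $2\bar q_J$.

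Each remaining branch has the form in Lemma 2. With $\ell=\min(|Q|,|Q'|)$, it has $|A|\le3\ell$ and buffers of length at least $4^{-J-1}\ell$, so $\eta\le12\cdot4^J$. Let $\delta_\lambda^{(J)}$ be the supremum of $\delta_\lambda(\rho_{AC}\|\rho_A\otimes\rho_C)$ over such tripartitions. The state $\omega$ of $R_QL_{Q'}$ then obeys

$$\operatorname{tail}(\omega,J^2r^2\chi)\le2\bar q_J+J^2r^2\Big[\delta^{(J)}_\lambda+\sqrt{\lambda/\chi}\Big]. \tag{7}$$

Choosing $J$, then $\lambda$, and then $\chi$ large proves tightness. Lemma 1 supplies the RG.

*Step 4: Polynomial tails.—* Under Eq. (3), Pinsker's inequality allows $g(\eta)=\sqrt{2c}\,\eta^{a/2}$. Equation (6) then makes $\bar q_J$ exponentially small in $J$, and Eq. (2) gives $\delta_\lambda^{(J)}\le(e^{O(J)}/\lambda)^{\alpha-1}$.

Take $\lambda=e^{\kappa J}$ and $\chi=\lceil\lambda^2\rceil$, with $\kappa$ a large constant. Equation (7) bounds the tail at rank $e^{O(J)}$ by $O(e^{-\kappa'J})$ for some $\kappa'>0$. This is Eq. (4). ∎

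## IV. Chains with edges

We identify a vector on $X\bar X$ with an operator on $X$ through $|u\rangle|\bar w\rangle\leftrightarrow|u\rangle\langle w|$. The norm becomes the Hilbert–Schmidt norm, and $\sqrt{\rho_X}$ is the canonical purification [15].

**Lemma 4 (two buffers).** Let $\Xi$ range over a collection of pure states on $AB_1B_2C$, of arbitrary dimensions, with

$$\Xi_{AB_2C}\preceq\Xi_A\otimes\Xi_{B_2C},\qquad \Xi_{AB_1C}\preceq\Xi_{AB_1}\otimes\Xi_C .$$

Then $\sqrt{\Xi_{AC}}$ is tight across $A\bar A\,|\,C\bar C$. Consequently, there are isometries $B_1B_2\to B^LB^R$ after which $AB^L$ is tight.

The proof is in Appendix A. Each buffer defines a transfer operator that, after smoothing, has bounded Hilbert–Schmidt norm. The product of two such operators has bounded trace norm and is therefore close to an operator of bounded rank.

One buffer does not suffice. The antisymmetric state on $\mathbb C^n\otimes\mathbb C^n$ is at most four times the product of its marginals. Its square root nevertheless spreads more than half of its weight evenly over $n^2-1$ Schmidt terms.

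### A. UV-finiteness and edges imply an ideal RG

We now prove sufficiency in Theorem 1.

*Step 1: Detaching a piece of the open chain.—* Let $|Y|\ge8$, let $Y^\pm$ be the outer quarters of the block $Y$, and let $\Xi$ be given by (Edge). Each quarter consists of two consecutive eighths. Lemma 4 therefore gives isometries $K^-:Y^-\to\mathsf LM^-$ and $K^+:Y^+\to M^+\mathsf R$ after which $E\mathsf L$ and $\mathsf RE'$ are tight. By (F1), the piece $M_Y=M^-Y^0M^+$ is tight in $(K^-\otimes K^+)\Xi$.

*Step 2: Transferring to $\psi$.—* The state of $M_Y$ is obtained from that of $Y$ by a channel. Since $\rho_Y\preceq\Xi_Y$, facts (F2) and (F3) show that $M_Y$ is also tight in $(K^-\otimes K^+)\psi$. Projecting it onto its leading eigenvectors gives, for each $\epsilon>0$, a detachment of bounded rank $r(\epsilon)$ and success probability at least $1-\epsilon$.

*Step 3: Constructing the RG.—* Use the cut $V_Y=K^-\otimes1\otimes K^+$, with $L_Y=\mathsf LM_Y$ and $R_Y=\mathsf R$. It does not depend on $\epsilon$. For $|Y|<8$, use the trivial detachment.

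For neighbors $(Q,Q')$, projecting $M_Q$ and $M_{Q'}$ onto $r=r(\epsilon)$ dimensions changes the vector by at most $\sqrt{2\epsilon}$. Lemma 2 applies to the projected vector with $\eta\le6$. The wire state thus satisfies

$$\operatorname{tail}(\omega,r^2\chi)^{1/2}\le\sqrt{2\epsilon}+r\big[\delta_\lambda+\sqrt{\lambda/\chi}\big]^{1/2}.$$

By (UV), the right-hand side can be made uniformly small. Lemma 1 completes the proof. ∎

### B. An ideal RG implies UV-finiteness and edges

For necessity, we adapt the causal-cone argument of Ref. [7].

*Step 1: Cuts from causal cones.—* A site obtained after $t$ steps depends only on physical sites within distance $O(2^t)$. Let $B$ be an interval of length at least a sufficiently large multiple of $2^t$, or any nonempty interval if $t=0$. Choose a bond of the level-$t$ lattice nearest to its middle.

Consider the gates of the first $t$ steps whose future light cones straddle this bond. Every gate in the past of one of them also has this property, and all their physical inputs lie in $B$. Their product $U_B$ preserves the norm of $\psi$, since it is an initial part of the circuit. It is therefore isometric on the support of $\rho_B$. Each of its outputs feeds only one side of the bond, so the output factors as $L_B\otimes R_B$.

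For two disjoint such intervals, let $Z(B,B')$ consist of $R_B$, the physical sites between the intervals, and $L_{B'}$. The remaining gates map it, isometrically on its support, to the level-$t$ sites between the two bonds. If the region spanned has length $O(2^t)$, then $Z(B,B')$ is tight by (F1).

*Step 2: Condition (UV).—* Given $\eta\le\eta_0$, enlarge $C$ until both buffers have length $\lceil|A|/\eta_0\rceil$, and choose $2^t$ comparable to this length. The tight system $Z(B_1,B_2)$ contains $A$, and its complement contains $C$. Facts (F4) and (F2) give (UV).

*Step 3: Condition (Edge).—* Given $Y$, let $B^\pm$ be the adjacent blocks of the same length. Choose $2^t$ comparable to $|Y|$ and small enough that Step 1 applies to an eighth of $Y$. Let $\Xi$ purify the state of $Z(B^-,B^+)$ using a system $P$, and set $E=PR_{B^-}$ and $E'=L_{B^+}$. Then $\Xi_Y=\rho_Y$.

If $B$ is an eighth of $Y$, the system $Z(B,B^+)$ has the same state in $U_B\Xi$ as in Step 1, so it is tight. It contains everything to the right of $B$, and its complement contains everything to the left. Facts (F4) and (F2) give (Edge). ∎

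## V. Stacking with the conjugate state

In the continuum, a gravitational anomaly obstructs both boundaries and tensor factorizations [16]. Stacking with an inverse or conjugate copy is a standard way to cancel obstructions of this kind, for example in quantum cellular automata [17]. Here it allows the two layers to be joined to each other on either side of a small hole.

**Lemma 5.** If $\psi$ satisfies (UV) and (LM), there are $\ell_0,p>0$ such that every block of length at least $\ell_0$ has a rank-one detachment whose success probability on $\psi\otimes\bar\psi$ is at least $p$.

*Proof.* We use the Powers–Størmer inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$ for positive operators [18]. It is equivalent to

$$\operatorname{Tr}\sqrt X\sqrt{X'}\ge\operatorname{Tr}X-\operatorname{Tr}(X-X')_+ . \tag{8}$$

*Step 1: Decoupling two holes.—* Fix a power of two $\nu\le1/2$ with $g(4\nu)\le1/32$, and let $\ell_0=8/\nu$. Let $Y^\pm$ be the outer quarters of $Y$. Take an interval $h_\pm$ of length $\nu|Y^\pm|$ at the center of each, and put $G_\pm=Y^\pm\setminus h_\pm$.

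By (LM), the joint state of $h_\pm$ and the complement of $Y^\pm$ is within $1/32$ of a product in trace norm. Uhlmann's theorem and the Fuchs–van de Graaf inequality [19] give an isometry $W_\pm:G_\pm\to G'_\pm G''_\pm$ and a unit vector $\phi_\pm$ on $h_\pm G'_\pm$ such that

$$\big\|(1-|\phi_\pm\rangle\langle\phi_\pm|)W_\pm\psi\big\|^2\le1/32 .$$

Set $W=W_-\otimes W_+$ and $\beta=\langle\phi_-\phi_+|W\psi\rangle$. The two projectors commute, so $\|\beta\|^2\ge15/16$.

Let $A\subset Y$ be the interval between the holes and $C$ the interval outside them. Define

$$\tau_\pm=\operatorname{Tr}_{h_\pm}|\phi_\pm\rangle\langle\phi_\pm|,\qquad \zeta=\tau_-\otimes\tau_+\otimes|\beta\rangle\langle\beta|/\|\beta\|^2 .$$

Comparing $W\psi$ with $\phi_-\otimes\phi_+\otimes\beta/\|\beta\|$ and tracing out the holes gives

$$\tfrac12\|W\rho_{AC}W^\dagger-\zeta\|_1\le\sqrt{1-\|\beta\|^2}\le\tfrac14 . \tag{9}$$

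*Step 2: Joining the layers.—* Define maps from operators on $Y^\pm$ to operators on $G_\pm$ by

$$K^\pm(X)=W_\pm^\dagger\Big(\sqrt{\tau_\pm}\otimes\langle\phi_\pm|W_\pm XW_\pm^\dagger|\phi_\pm\rangle\Big)W_\pm .$$

Each is a composition of Hilbert–Schmidt contractions, and hence a contraction on the doubled chain. Its output factors into the doubled sites on the left and on the right of the hole. The middle piece $M^-Y^0M^+$ is therefore $A\bar A$.

Let $\Pi$ be the inner product with the unit vector $\sqrt{\rho_A}$. This defines a rank-one detachment $S$. Since $\psi\otimes\bar\psi$ corresponds to $|\psi\rangle\langle\psi|$, the vector before applying $\Pi$ is exactly

$$(K^-\otimes K^+)(|\psi\rangle\langle\psi|)=\|\beta\|^2\,W^\dagger\sqrt\zeta\,W . \tag{10}$$

*Step 3: The success probability.—* Put $\sigma=\rho_A\otimes\rho_C$. The tripartition has $\eta\le4/\nu$, so (UV) provides a constant $\lambda$ with $\delta_\lambda(\rho_{AC}\|\sigma)\le1/4$. By Eq. (9), $\delta_\lambda(\zeta\|W\sigma W^\dagger)\le1/2$. Taking the overlap with $\sqrt{\rho_C}$ and using Eqs. (10) and (8),

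$$\|S(\psi\otimes\bar\psi)\|\ge\|\beta\|^2\operatorname{Tr}\Big(\sqrt\zeta\,\sqrt{W\sigma W^\dagger}\Big)\ge\frac{15}{32\sqrt\lambda}.$$

Thus $p=1/(5\lambda)$ suffices. ∎

The link between this type of overlap and mutual information appears in Ref. [20]. The overlap can be much smaller than the error in Eq. (9), so the exact positivity of the operator in Eq. (10) is essential.

*Proof of Theorem 2.* If $\psi$ satisfies (UV) and (LM), so does $\psi\otimes\bar\psi$, by (F2) and with $g$ replaced by $2g$. Lemmas 5 and 3 give $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, apply Theorem 1 and trace out $\varphi$. ∎

*Proof of Theorem 3.* Equation (3) implies (UV) and (LM), and it holds for $\psi\otimes\bar\psi$ with $2c$ in place of $c$. Apply Lemma 3 with the detachments of Lemma 5. Under (Edge), apply it to $\psi$ with the detachments of Sec. IV A, taking $\epsilon=1/2$. Finally, Eq. (4) implies that the $i$th eigenvalue is $O(i^{-1-\gamma})$, which bounds the entropy. ∎

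### A. Reflection-symmetric states

A reflection can supply the conjugate copy from within the state. Fold the ring by combining sites $x$ and $-1-x$, for $0\le x<N/2$, and regard the result as a ring of $N/2$ sites.

**Corollary 1.** Suppose that the reflection $x\mapsto-1-x$ maps $\psi$ to $\bar\psi$ up to a phase, and that Eq. (1) holds with $f(0^+)=0$. Then the folded state has a tight ideal RG.

*Proof.* Consider a folded tripartition whose smaller buffer has length $s$. Its interval $A$ unfolds into two intervals $A_1,A_2$ of total length $2|A|$, separated from the unfolded $C$ by at least $s$ sites.

If the gap between $A_1$ and $A_2$ is at most $\min(s,\sqrt{s|A|})$, join them across it and apply Eq. (1). Otherwise use $I(A_1A_2:C)\le I(A_1:A_2C)+I(A_2:C)$. In either case the folded mutual information is at most $2f(2\eta+2\sqrt\eta)$, so (UV) and (LM) hold.

In Lemma 3, the two preimages of $Y_j$ are at least $|T_j|/2$ apart. Their joint state is thus within $g(2^{-j})$ of $\rho_{Y_j}\otimes\bar\rho_{Y_j}$, where $g=\sqrt{2f}$. The detachment of Lemma 5 therefore succeeds with probability at least $p/2$ once $j$ exceeds a constant. This still gives $\bar q_j\to0$, and the rest of that proof is unchanged. ∎

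### B. Truncation to a fixed bond dimension

**Corollary 2.** Under Eq. (3), for every $k$ and $\epsilon$ there is a MERA of channels, of bond dimension $\mathrm{poly}(k,\log N,1/\epsilon)$, that reproduces every $k$-site marginal of $\psi$ within $\epsilon$ in trace norm. Its intermediate layers reproduce the $k$-site marginals of the renormalized states of $\psi\otimes\bar\psi$ to the same accuracy.

*Proof.* Run the RG of Theorem 3 backwards and discard the conjugate layer. On every internal wire, insert the channel

$$X\mapsto PXP+\operatorname{Tr}[(1-P)X]\,|e\rangle\langle e|,$$

where $P$ projects onto the leading $\chi$ eigenvectors and $e$ is one of them. Applied to the exact state, this changes it by at most $3\sqrt{K\chi^{-\gamma}}$ in trace norm.

The causal cone of $k$ sites contains $O(k\log N)$ wires. Insert these channels from last to first, so that each acts on an exact state when it is inserted. The total error is $O(k\log N\,\chi^{-\gamma/2})$. ∎

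## VI. The converse fails for mixed states

Consider weakly correlated antipodal pairs of classical spins,

$$\rho=\bigotimes_{j=1}^{N/2}\frac{1+\theta Z_jZ_{j+N/2}}4,\qquad \theta=N^{-1/2}.$$

Each pair has mutual information at most $\theta^2$. Hence both $I(A:C)$ and $I(A:C|B)$ are at most $|A|/N\le\eta$.

**Proposition 1.** This family is not the output of any MERA of channels with tight wires. In particular, it has no tight ideal RG built from channels, even after stacking with another state.

*Proof.* Let $A$ have $m=N/8$ sites and let $C$ be its antipode, with spin values $x,y\in\{\pm1\}^m$. The function $h(x,y)=\sin(\theta\sum_jx_jy_j)$ has expectation

$$\langle h\rangle=\operatorname{Im}(\cos\theta+i\theta\sin\theta)^m\to e^{-1/16}\sin(1/8)>0 . \tag{11}$$

The eigenvalues of the symmetric matrix $2^{-m}h(x,y)$ are the Fourier coefficients of $\operatorname{Im}\prod_j(\cos\theta+iz_j\sin\theta)$. Its operator norm is therefore at most $\theta$.

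Suppose a tight network exists. At a layer whose spacing is a small fixed fraction of $N$, the causal cones of $A$ and $C$ are disjoint and contain boundedly many sites $A'$ and $C'$. The distribution of $(x,y)$ then arises from local measurements $\{M_x\}$ and $\{M'_y\}$ on a state $\omega_{A'C'}$ with tight marginals.

Project each side onto the eigenvectors of its marginal with eigenvalue at least $\tau$. There are at most $1/\tau$ of them, and the error tends to zero uniformly as $\tau\to0$. Since $\operatorname{Tr}\omega_{A'}M_x=2^{-m}$, every matrix element of $M_x$ in this subspace has modulus at most $2^{-m}/\tau$. The same holds for $M'_y$.

Each of the at most $\tau^{-4}$ matrix elements of the projected state thus contributes at most $\theta\tau^{-2}$ to $\langle h\rangle$. Taking $N\to\infty$ and then $\tau\to0$ gives $\langle h\rangle\to0$, contradicting Eq. (11). ∎

## VII. Conclusion and Outlook

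For pure chains, the existence of a tight ideal RG is equivalent to smoothed UV-finiteness together with edgeability. For locally Markov chains, the edge condition can be dropped after stacking with the conjugate state. Constructing a MERA for a critical chain is thereby reduced to estimating relative entropies, and no knowledge of its excitations is needed.

Three questions remain. First, we do not know whether (Edge) follows from (UV) and (LM) for a single finite-dimensional chain. If it does, the conjugate copy is unnecessary in Theorems 2 and 3. Second, Eq. (3) remains to be proved for interacting lattice models such as the XXZ chain. Third, our cuts use the fact that a chain can be severed at a point. In higher dimensions an entire wall must be cut at once, and topological order is likely to require further conditions.

## Appendix A: Proof of the two-buffer lemma

The weighted Hilbert–Schmidt maps used below are finite-dimensional versions of those in $L^2$-nuclearity [21]. In algebraic field theory such maps are used to bound mutual information [22], whereas we start from the mutual information. Approximating a square root by a polynomial to obtain a purification follows Ref. [23].

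Restrict $P=AB_1$ and $P'=B_2C$ to the supports of their marginals, and write $\Xi=\sum_i\sqrt{\mu_i}|ii\rangle$. Let $\mu=\operatorname{diag}(\mu_i)$. Also restrict $A$ and $C$ to the supports of $\sigma_A=\Xi_A$ and $\sigma_C=\Xi_C$. The partial traces define channels $\mathcal T_1:P\to A$ and $\mathcal T_2:P'\to C$, with $\Xi_{AC}=(\mathcal T_1\otimes\mathcal T_2)(\Xi)$.

*Step 1: Smoothing the channels.—* We use a construction of Datta and Renner [24]. Suppose $\omega$ is a subnormalized state with $\omega\le\sigma+\Delta$, where $\sigma>0$ and $\Delta\ge0$. Then $G=\sigma^{1/2}(\sigma+\Delta)^{-1/2}$ is a contraction and $G\omega G^\dagger\le\sigma$. For any purification $v$ of $\omega$,

$$\tfrac12\|v-Gv\|^2\le\operatorname{Tr}(1-\operatorname{Re}G)\,\omega\le\operatorname{Tr}(\sigma+\Delta)-\operatorname{Tr}\sqrt\sigma\sqrt{\sigma+\Delta}\le\operatorname{Tr}\Delta .$$

Thus $G$ moves any extension of $\omega$ by at most $2\sqrt{2\operatorname{Tr}\Delta}$ in trace norm.

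Given $\epsilon$, choose $\lambda$ so that $\delta_\lambda\le\epsilon$ in both hypotheses. Applying the construction to $\omega_1=(\mathcal T_1\otimes\mathrm{id})(\Xi)$ gives $\omega'\le\lambda\sigma_A\otimes\mu$ within $O(\sqrt\epsilon)$ of $\omega_1$.

Its marginal satisfies $\omega'_{P'}\le\mu+\Delta'$ with $\operatorname{Tr}\Delta'=O(\sqrt\epsilon)$. Apply the construction again, with an operator $G'$ on $P'$ alone. Since $G'\mu G'^\dagger\le\mu$, the result $\tilde\omega_1$ obeys

$$\tilde\omega_1\le\lambda\sigma_A\otimes\mu,\qquad(\tilde\omega_1)_{P'}\le\mu,\qquad\|\tilde\omega_1-\omega_1\|_1=O(\epsilon^{1/4}).$$

The completely positive map

$$\tilde{\mathcal T}_1(X)=\operatorname{Tr}_{P'}\big[\tilde\omega_1\,(1\otimes\mu^{-1/2}X^T\mu^{-1/2})\big] \tag{A1}$$

is therefore trace nonincreasing, and $(\tilde{\mathcal T}_1\otimes\mathrm{id})(\Xi)=\tilde\omega_1$. Define $\tilde\omega_2$ and $\tilde{\mathcal T}_2$ in the same way. Replacing one map at a time shows that

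$$\Theta=(\tilde{\mathcal T}_1\otimes\tilde{\mathcal T}_2)(\Xi)$$

is within $O(\epsilon^{1/4})$ of $\Xi_{AC}$ in trace norm.

*Step 2: Multiplying the transfer operators.—* For a state $\sigma$, let $\Gamma_\sigma(\xi)=\sigma^{1/4}\xi\sigma^{1/4}$. Hölder's inequality gives $\|\Gamma_\sigma(\xi)\|_1\le\|\xi\|_2$. Write $\tilde\omega_1=\Gamma_\sigma(\xi_1)$ with $\sigma=\sigma_A\otimes\mu$. Then

$$\|\xi_1\|_2^2=\operatorname{Tr}\big[\sigma^{-1/2}\tilde\omega_1\sigma^{-1/2}\tilde\omega_1\big]\le\lambda .$$

The same bound holds for $\xi_2$, defined by $\tilde\omega_2=\Gamma_{\mu\otimes\sigma_C}(\xi_2)$. Expand in orthonormal Hermitian bases,

$$\xi_1=\sum Z^{(1)}_{im}\,e_i\otimes f_m,\qquad \xi_2=\sum Z^{(2)}_{mj}\,f_m^T\otimes e'_j .$$

Equation (A1) gives $\tilde{\mathcal T}_1(\Gamma_\mu f_m^T)=\sum_iZ^{(1)}_{im}\Gamma_{\sigma_A}(e_i)$. Hence

$$\Theta=\Gamma_{\sigma_A\otimes\sigma_C}\Big(\sum(Z^{(1)}Z^{(2)})_{ij}\,e_i\otimes e'_j\Big).$$

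The singular values $t_i$ of the real matrix $Z^{(1)}Z^{(2)}$ satisfy $\sum_it_i\le\lambda$, so $\sum_{i>k}t_i^2\le\lambda^2/k$. Therefore $\Theta$ is within $\lambda/\sqrt k$ in trace norm of

$$\Theta_k=\sum_{i\le k}t_i\,\Gamma_{\sigma_A}(u_i)\otimes\Gamma_{\sigma_C}(u'_i), \tag{A2}$$

where the $u_i$ and $u'_i$ are Hermitian with unit Hilbert–Schmidt norm.

*Step 3: Making the factors bounded and commuting.—* Let $p_j$ be the eigenvalues of $\sigma_A$. Group the numbers $\log p_j$ into windows of width $w$, with a uniformly random offset. Let $\mathcal P$ delete matrix elements between different windows.

For one factor $a=\Gamma_{\sigma_A}(u)$ in Eq. (A2), write

$$a=\sqrt{\sigma_A}\,v+v\sqrt{\sigma_A},\qquad v_{jl}=\frac{u_{jl}}{2\cosh(s_{jl}/4)},\qquad s_{jl}=\log(p_j/p_l).$$

The entry $(j,l)$ is deleted with probability at most $|s_{jl}|/w$. Since $|s|/(4\cosh^2(s/4))\le1/2$,

$$\mathbb E\|a-\mathcal Pa\|_1\le2\,\mathbb E\|v-\mathcal Pv\|_2\le\sqrt{2/w}.$$

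Round each $\log p_j$ down to the edge of its window, obtaining $\tilde\sigma_A$ with $e^{-w}\sigma_A\le\tilde\sigma_A\le\sigma_A$. Then $\mathcal Pa=\tilde\sigma_Ax$, where $x$ is Hermitian and commutes with $\tilde\sigma_A$. Moreover,

$$\operatorname{Tr}\tilde\sigma_Ax^2=\big\|\tilde\sigma_A^{-1/4}\,\Gamma_{\sigma_A}(\mathcal Pu)\,\tilde\sigma_A^{-1/4}\big\|_2^2\le e^w .$$

Set the eigenvalues of $x$ of modulus above $M$ to zero. This changes $\tilde\sigma_Ax$ by at most $e^w/M$ in trace norm and keeps its trace norm at most one.

Do the same on $C$, using one offset for all factors on each side. For some choice of the two offsets,

$$\|\Theta_k-\tilde\sigma H\|_1\le2\lambda\big(\sqrt{2/w}+e^w/M\big),$$

where $\tilde\sigma=\tilde\sigma_A\otimes\tilde\sigma_C$ and $H=\sum_{i\le k}t_i\,x_i\otimes x'_i$. The Hermitian operator $H$ commutes with $\tilde\sigma$, and $\|H\|\le\lambda M^2$.

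*Step 4: Taking the square root.—* Given $\epsilon'>0$, choose $\epsilon,\lambda,k,w,M$ in that order so that $\|\Xi_{AC}-\tilde\sigma H\|_1\le\epsilon'$. These choices are uniform over the collection. Since $\Xi_{AC}\ge0$, the negative part of $\tilde\sigma H$ has trace at most $\epsilon'$. The Powers–Størmer inequality then gives

$$\big\|\sqrt{\Xi_{AC}}-\sqrt{\tilde\sigma}\sqrt{H_+}\big\|_2\le\sqrt{2\epsilon'} .$$

Choose a polynomial $q$ that approximates $\sqrt{\max(y,0)}$ within $\epsilon'$ on $[-\lambda M^2,\lambda M^2]$. Then $\sqrt{\tilde\sigma}\,q(H)$ is within $\sqrt{2\epsilon'}+\epsilon'$ of $\sqrt{\Xi_{AC}}$ in Hilbert–Schmidt norm. It is a sum of at most $(k+1)^{\deg q}$ product operators, which proves tightness.

Finally, $\Xi$ and $\sqrt{\Xi_{AC}}$ purify the same state. They are related by an isometry $B_1B_2\to\bar A\bar C$, after enlarging $\bar A$ if necessary. ∎

## Appendix B: Elementary facts

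For Eq. (2), measure the projector onto the positive part of $\rho-\lambda\sigma$. Its probabilities $p$ in $\rho$ and $q$ in $\sigma$ satisfy $p\ge\lambda q$ and $p\ge\delta_\lambda$. Data processing gives

$$D\ge p\log\lambda+(1-p)\log(1-p)\ge p(\log\lambda-1),\qquad e^{(\alpha-1)D_\alpha}\ge p^\alpha q^{1-\alpha}\ge p\lambda^{\alpha-1}.$$

Fact (F1) follows from a union bound for commuting projectors and from the Schmidt decomposition.

For (F2), a channel preserves the inequality $\rho\le\lambda\sigma+\Delta$. Applying this inequality to one tensor factor at a time gives

$$\delta_{\lambda\lambda'}(\rho\otimes\rho'\|\sigma\otimes\sigma')\le\delta_\lambda(\rho\|\sigma)+\lambda\,\delta_{\lambda'}(\rho'\|\sigma').$$

Fact (F3) follows from $\operatorname{tail}(\rho,\chi)\le\lambda\operatorname{tail}(\sigma,\chi)+\delta_\lambda(\rho\|\sigma)$.

For (F4), let $v_\tau$ retain the Schmidt weights $p_i\ge\tau$ of the vector $v$. For every $\chi$,

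$$\|v-v_\tau\|^2\le\operatorname{tail}(\omega_Z,\chi)+\chi\tau ,$$

so this error vanishes uniformly as $\tau\to0$. Also,

$$\langle v_\tau|(\omega_Z\otimes\omega_{Z'})^{-1}|v_\tau\rangle=\sum_{p_i\ge\tau}p_i^{-1}\le\tau^{-2}.$$

Hence $|v_\tau\rangle\langle v_\tau|\le\tau^{-2}\omega_Z\otimes\omega_{Z'}$, and $\delta_{\tau^{-2}}\le2\|v-v_\tau\|$.
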